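# Seven Actuators Are Necessary and Sufficient for Singularity-Free Omnidirectional Hovering without Internal Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many actuators a multirotor needs to follow every pose path in $SE(3)$ through hovering equilibria that have no internal forces and are regular, meaning that the linearized input-to-pose system has full rank at zero frequency. The answer is seven. The lower bound holds for every smooth model with positive thrusts that is invariant under rotations about the vertical, whatever its passive joints, springs and servomotors. For analytic models the thrusts may also vanish or reverse. With six inputs, regularity along all paths forces each propeller to point straight down at some hover. The bound is attained by an explicit vehicle with seven unidirectional propellers, passive joints and no servomotor. Its model has ideal joints and balanced masses, and neglects collisions and wake interference. It hovers at every pose with the same thrusts, and it is dynamically feedback linearizable with no zero dynamics and no singular attitude of the main body.

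## I. Introduction

A conventional multirotor aerial vehicle (MAV) hovers efficiently because all its thrusts are vertical. For the same reason it cannot hover with its body tilted. Omnidirectional designs remove this restriction, usually at the price of additional actuators or of internal forces, that is, thrust components that cancel each other.

With propellers fixed to one rigid body, omnidirectionality has been obtained with reversible propellers [3], [4], and it requires at least seven unidirectional ones [5]. Such vehicles have internal forces at most attitudes. Passing smoothly through a thrust reversal also requires redundancy [6].

Tilting the propellers reduces the waste. Tiltrotors [7] have singular configurations that need special handling [8], and hovering with few tiltable propellers is studied in [9]. Four quadrotors on passive gimbals are efficient at arbitrary attitudes but use sixteen inputs [10]. The ODQuad connects a quadrotor to its platform by two rotational joints [11].

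Ali, Gabellieri and Franchi [1] asked whether internal forces can be avoided with only as many inputs as the main body has degrees of freedom (DoFs). They gave a planar three-input design, which is feedback linearizable except at the attitudes $\pm\pi/2$. With Sablé, they then introduced the six-input spatial PenduMAV [2]. Its spring-compensated version has a hover without internal forces at every pose, and its linearizing feedback is defined where a decoupling matrix is invertible. These works leave open whether some six-input mechanism can also avoid singularities and, if none can, how many actuators are needed.

This paper answers both questions.

1. **Six inputs never suffice** (Theorem 1). Consider a smooth vehicle model, invariant under rotations about the vertical, that has positive thrusts or is analytic. With six inputs it cannot follow all pose paths through regular hovers without internal forces. This holds even if the path is known in advance and the initial configuration is freely chosen.
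2. **Seven suffice, even without servomotors** (Theorem 2). We give an idealized vehicle with seven unidirectional propellers whose hover configuration is a smooth function of the pose on all of $SE(3)$. A balanced quadrotor with a motorized three-axis gimbal also attains the bound, although it has no such function.
3. **One controller covers all attitudes** (Theorem 3). The servo-free vehicle is exactly linearizable. From small initial errors, it tracks all sufficiently slow references exponentially and with positive thrusts.

Topological obstructions for robot arms go back to Gottlieb [12] and to Baker and Wampler [13]. They concern kinematic maps defined on tori, whereas Theorem 1 does not prescribe the topology of the joint space. Our argument uses the nontriviality of the bundle $SO(3)\to S^2$, which is also known to restrict flat outputs of quadrotors [14]. The design adapts Hopf's idea of embedding projective spaces by quadratic forms [15]. The controller uses the standard dynamic extension of the total thrust [16].

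Sec. II gives the models, and Sec. III proves the lower bound and its sharpness. Sec. IV constructs the controller. Sec. V treats robustness and the scope of the results.

## II. Dynamic Model

### A. General vehicle

Let $e_3$ point upward and let $W=m_{tot}g>0$ be the weight. A vehicle is a smooth system

$$\dot x=F(x,u),\qquad x\in\mathcal X,\quad u\in\mathcal U, \tag{1}$$

where $\mathcal X$ is an $n$-dimensional manifold and $\mathcal U\subset\mathbb R^m$ is open. Each actuator contributes one scalar input. The pose of the main body is $\pi(x)=(p(x),R(x))\in SE(3)$.

There are finitely many propellers. Propeller $j$ is mounted on a link with attitude $L_j(x)\in SO(3)$ and produces the force $f_j(x,u)L_j(x)e_3$. All these maps are smooth. As usual, the spin angles of the rotors are not part of the state.

A *hover* is a pair $(x,u)$ with $F(x,u)=0$. We make two assumptions.

**(A1) Yaw symmetry.** The group of rotations $Z$ about $e_3$ acts smoothly on $\mathcal X$ and maps solutions to solutions with the same input. It sends $p,R,L_j$ to $Zp,ZR,ZL_j$.

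**(A2) Force balance.** At every hover, $\sum_j f_jL_je_3=We_3$.

Both hold for a mechanism flying freely in still air. Springs, smooth friction, closed chains, nonholonomic constraints, drag moments and actuator dynamics are all allowed. Following [2], the *internal force* of a hover is

$$\iota=\sum_j|f_j|-W\ \ge 0 .$$

It vanishes exactly when every nonzero propeller force points upward.

### B. Two vehicles with seven inputs

In both vehicles, a *carrier* with attitude $C$ holds propellers whose axes all equal $Ce_3$. The main body turns relative to the carrier about the point $p$, so that $R=CS$ with $S\in SO(3)$. We assume that the vehicle is *balanced*: its overall center of mass (CoM) is $p$ in every configuration.

Let $s$ be the three-dimensional joint configuration and $w\in\mathbb R^3$ its velocity. Write $\dot C=C\hat\Omega$ and $\nu=(\Omega,w)$. The Lagrangian is

$$\tfrac12m_{tot}|\dot p|^2+\tfrac12\nu^TM(s)\nu-We_3^Tp,$$

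with $M(s)$ positive definite. The equations of motion are

$$m_{tot}\ddot p=TCe_3-We_3,\qquad M(s)\dot\nu+N(s,\nu)=\tau,\qquad \binom{T}{\tau}=A(s)u. \tag{2}$$

Here $T$ is the total thrust and $A(s)$ is the $7\times7$ allocation matrix. The term $N$ collects Coriolis forces and smooth joint friction, and $N(s,0)=0$.

**Type G (gimbal).** The carrier is a standard symmetric quadrotor. Three servomotors drive a gimbal with $S=R_x(\theta_1)R_y(\theta_2)R_z(\theta_3)$, so $s=\theta$ and $w=\dot\theta$. The matrix $A$ is constant and invertible, with the quadrotor allocation matrix and $I_3$ as diagonal blocks. The input $u^*$ with equal thrusts $W/4$ and zero servo torques satisfies $Au^*=(W,0)$.

**Type P (propellers only).** The main body is attached by a passive ball joint, so $s=S$ and $\dot S=S\hat w$. Seven propeller units translate relative to the carrier. A passive transmission places unit $j$ at $r_j(S)=(x_j,y_j,h_j)$ in the carrier frame.

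To define $r_j$, let $q=(q_0,q_1,q_2,q_3)$ be a unit quaternion of $S$ and set

$$z_1=\frac{q_0+iq_3}{\sqrt3}+(q_1+iq_2),\qquad z_2=\frac{q_0-iq_3}{\sqrt3}-(q_1-iq_2).$$

This is a real-linear change of coordinates, in which $|q|^2=1$ becomes

$$|z_1|^2+|z_2|^2+\operatorname{Re}(z_1z_2)=1. \tag{3}$$

Define

$$\zeta_1=\bar z_2(\bar z_2+2z_1),\qquad \zeta_2=\bar z_1(\bar z_1+2z_2),\qquad \varrho=|z_1|^2+|z_2|^2 .$$

In an arbitrary unit of length, the first five propellers are placed as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x_j+iy_j$ | $\zeta_1$ | $i\zeta_1$ | $\zeta_2$ | $i\zeta_2$ | $-2i\varrho$ |
| $h_j$ | $\operatorname{Re}z_1^2$ | $-\operatorname{Im}z_1^2$ | $\operatorname{Re}z_2^2$ | $-\operatorname{Im}z_2^2$ | $2\operatorname{Im}(z_1z_2)$ |

The last two form a coaxial pair at

$$r_6=r_7=-\tfrac17\big(3r_1+3r_2+3r_3+4r_4+4r_5\big). \tag{4}$$

Constant vertical offsets may be added to separate the propellers, since they do not change $A$. For some $\kappa>0$, the signed drag-to-thrust ratios $\kappa_j$ and the load shares $\alpha_j$ are

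$$(\kappa_j)=\kappa\,(1,1,1,-1,-1,1,-1),\qquad \alpha=\tfrac1{24}(3,3,3,4,4,3,4).$$

Define $\nabla h_j\in\mathbb R^3$ by $\dot h_j=\nabla h_j\cdot w$. The thrust and drag moment of propeller $j$ deliver the power

$$f_j\big[Ce_3\cdot\dot p+(r_j\times e_3+\kappa_je_3)\cdot\Omega+\nabla h_j\cdot w\big].$$

With $u=f$, column $j$ of $A(S)$ is therefore

$$A_j(S)=\big(1,\ y_j,\ -x_j,\ \kappa_j,\ \nabla h_j^T\big)^T. \tag{5}$$

We have $\sum\alpha_j=1$, $\sum\alpha_j\kappa_j=0$ and $\sum\alpha_jr_j(S)\equiv0$. Hence the constant input $u^*=W\alpha$ satisfies

$$A(S)u^*=(W,0)\qquad\text{for every }S\in SO(3). \tag{6}$$

The transmission needs only linear elements. Each coordinate of $r_j$ is a quadratic form in $q$, hence an affine function of the entries of $S$. Connect the carrier to each of the body points $e_1,e_2,e_3$ by three orthogonal passive sliders followed by a ball joint. The nine slider displacements are then the entries of $S$. Racks and differential gears form the required linear combinations and move the sliders that carry the propellers.

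These constraints are holonomic and add no DoF. The vehicle is balanced if, for example, the transmission is massless, the carrier and the main body have their CoMs at $p$, and the unit masses are proportional to $\alpha_j$. A massive transmission with counterweights also leads to (2).

## III. Omnidirectionality Analysis

**Definition.** A hover is *regular* if, in local coordinates,

$$\operatorname{rank}\begin{pmatrix}\partial_xF&\partial_uF\\ \partial_x\pi&0\end{pmatrix}=n+6. \tag{7}$$

A set $\mathcal H$ of hovers is *complete* if, for every smooth path $\pi_d:[0,\infty)\to SE(3)$, some continuous path in $\mathcal H$ has pose $\pi_d(t)$ for all $t$. A vehicle is *singularity-free omnidirectional without internal forces* if its regular hovers with $\iota=0$ form a complete set.

The definition allows singular hovers, provided they can be avoided. It also allows the choice of hover to depend on the whole path, including its future.

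Condition (7) is the classical requirement for robust regulation against constant disturbances [17]. It holds whenever the pose is I/O linearizable at the hover, by static or dynamic feedback, and the zero dynamics is absent or exponentially stable.

To see this, take the Jacobian of the extended vector field and the pose with respect to the extended state and the six new inputs. This matrix is square. In normal-form coordinates, a kernel vector has zero components along the output chains and the new inputs. Its remaining components vanish because the Jacobian of the zero dynamics is invertible. The matrix is thus invertible. Its rows belonging to $(F,\pi)$ factor through the matrix in (7), which must then have full row rank.

### A. Six inputs do not suffice

**Theorem 1.** *Let a vehicle satisfy (A1) and (A2) with $m\le6$, and let $\mathcal H$ be a complete set of regular hovers. For every propeller $j$ and every unit vector $d$, some hover in $\mathcal H$ has $L_jd=e_3$. In particular, the axis of each propeller points straight down at some hover in $\mathcal H$.*

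*Moreover, $\mathcal H$ contains a hover with $\iota>0$ in each of the following cases:*

*(a) All thrusts are positive on $\mathcal H$. Then $\iota\ge2f_j$ wherever propeller $j$ points straight down.*

*(b) The model is real analytic. The thrusts may then vanish or change sign.*

*Proof.* Condition (7) forces $m=6$, so its matrix is invertible. Let $\mathcal E$ be the set of all regular hovers with $p=0$. By the inverse function theorem, $\mathcal E$ is a three-dimensional manifold and the attitude map $\rho:\mathcal E\to SO(3)$ is a local diffeomorphism. Its fibers are therefore countable, and a continuous lift of a path is determined by its initial point. By (A1), $\mathcal E$ is invariant under yaw rotations.

Paths in $SO(3)$ will be piecewise smooth. Completeness applies to them, because they become smooth when reparametrized to stop at their corners.

*Step 1: one initial hover serves all paths.* Call $e\in\mathcal E\cap\mathcal H$ *good* if every finite path starting at $\rho(e)$ has a lift in $\mathcal E\cap\mathcal H$ starting at $e$. Suppose that no point over the identity is good, and list the points of $\mathcal E\cap\mathcal H$ over the identity as $e^1,e^2,\dots$. Each has a *bad loop* that cannot be lifted from it: follow a path that cannot be lifted, and then return.

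Define loops $\ell_1,\ell_2,\dots$ recursively. If $\ell_1\cdots\ell_{k-1}$ lifts from $e^k$ within $\mathcal E\cap\mathcal H$, let $\ell_k$ be a bad loop for the endpoint of that unique lift. Otherwise, or if the list is exhausted, let $\ell_k$ be constant. The infinite concatenation lifts from no $e^k$. This contradicts completeness, so a good point exists.

*Step 2: a covering.* Let $\mathcal B\subset\mathcal E\cap\mathcal H$ be the set of endpoints of lifts starting at this good point. It is connected, and all its points are good by uniqueness of lifts. It is also open in $\mathcal E$. Indeed, the lifts of short radial geodesics from a point of $\mathcal B$ agree with the local inverse of $\rho$, so they fill a neighborhood of that point.

Pull a bi-invariant metric on $SO(3)$ back to $\mathcal B$. Every geodesic lifts for all time, so $\mathcal B$ is geodesically complete. A local isometry from a complete connected Riemannian manifold onto a connected one is a covering map [18, Ch. 7, Lemma 3.3]. Hence $\rho:\mathcal B\to SO(3)$ is a covering.

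*Step 3: the whole vehicle yaws with the main body.* Let $Z_t$ be the rotation by $t$ about $e_3$, and let $e\in\mathcal B$. The orbit $Z_te$, $0\le t\le2\pi$, is a lift in $\mathcal E$ of the loop $Z_t\rho(e)$. By uniqueness it lies in $\mathcal B$.

This loop generates the fundamental group of $SO(3)$, and its lift is closed. The covering therefore has one sheet. Its inverse $\sigma:SO(3)\to\mathcal B$ is smooth and satisfies

$$\sigma(ZR)=Z\sigma(R)\qquad\text{for every yaw rotation }Z. \tag{8}$$

*Step 4: a vector field on the sphere.* By (8), the relative attitude $J=R^TL_j(\sigma(R))$ is unchanged when $R$ is replaced by $ZR$. It is thus a continuous function of $\gamma=R^Te_3\in S^2$. The vertical direction in the frame of link $j$ is

$$L_j^Te_3=J(\gamma)^T\gamma .$$

Suppose this vector never equals $d$. Since $S^2\setminus\{d\}$ is diffeomorphic to a plane, it carries a continuous unit tangent field $\xi$. Define

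$$v(\gamma)=J(\gamma)\,\xi\big(J(\gamma)^T\gamma\big).$$

Then $v$ is continuous on all of $S^2$, with $|v|=1$ and $v\cdot\gamma=\xi(J^T\gamma)\cdot J^T\gamma=0$. The hairy ball theorem excludes such a field. So $L_jd=e_3$ at some point of $\mathcal B$. The choice $d=-e_3$ gives $L_je_3=-e_3$.

In case (a), (A2) gives $W\le\sum_{k\ne j}f_k-f_j$ at that hover, which is $\iota\ge2f_j$.

In case (b), $\sigma$ is analytic. Suppose that $\iota=0$ on $\mathcal B$. The choice $d=e_1$ shows that $L_je_3$ is horizontal at some point of $\mathcal B$, hence nonvertical on an open set. On that set $f_j=0$. By analyticity, $f_j\circ\sigma$ vanishes identically. This holds for every $j$ and contradicts (A2). ∎

The obstruction also applies to actual flights of finite duration. Fix Riemannian distances on $\mathcal X\times\mathcal U$ and $SE(3)$.

**Corollary 1.** *Assume (A1), (A2) and $m=6$. Let $\mathcal K$ be a compact set of regular hovers with $\iota=0$, and suppose that the thrusts are positive on $\mathcal K$ or that the model is analytic. Then there are a smooth path $\pi_d:[0,1]\to SE(3)$ and $\varepsilon>0$ such that no continuous curve $(x(t),u(t))$ stays within $\varepsilon$ of $\mathcal K$ while its pose stays within $\varepsilon$ of $\pi_d(t)$.*

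*Proof.* After Step 1, the preceding proof uses only the existence of a good point. So there is no good point for $\mathcal H=\mathcal K$. Since $\mathcal K$ has finitely many points with pose $(0,I)$, the construction in Step 1 gives a finite path $\pi_d$ with no lift in $\mathcal K$.

Suppose that curves $c_k$ as in the statement exist for $\varepsilon=1/k$. Near each point of $\mathcal K$, the map $(F,\pi)$ is a local diffeomorphism in coordinates. By compactness there is $r>0$ such that, for large $k$ and all $t$, exactly one hover with pose $\pi_d(t)$ lies within $r$ of $c_k(t)$. This hover is regular and continuous in $t$, and its distance from $c_k(t)$ tends to zero uniformly.

We obtain exact lifts of $\pi_d$ that approach $\mathcal K$ uniformly. Along a subsequence, their initial points converge to a point of $\mathcal K$. That point is isolated among hovers with the same pose, so the initial points eventually equal it. By uniqueness these lifts coincide. They therefore lie in $\mathcal K$, a contradiction. ∎

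The curves in Corollary 1 need not solve (1). The corollary thus covers every controller that produces continuous inputs, and every time scaling of the maneuver.

### B. Seven inputs suffice

**Proposition 1.** *For Type P, the matrix $A(S)$ is invertible for every $S\in SO(3)$.*

*Proof.* Let $A(S)f=0$. Set

$$t=\frac{f_6+f_7}{\alpha_6+\alpha_7},\qquad \varphi_j=f_j-t\alpha_j\quad(j=1,\dots,5).$$

By (4), $\sum_{j=1}^7f_jr_j=\sum_{j=1}^5\varphi_jr_j$ as functions on $SO(3)$. Write $a_1=\varphi_1+i\varphi_2$ and $a_2=\varphi_3+i\varphi_4$. Rows 2 and 3 of $A(S)f=0$ give

$$a_1\zeta_1+a_2\zeta_2-2i\varphi_5\varrho=0. \tag{9}$$

The last three rows say that $S$ is a critical point of

$$\sum_{j=1}^5\varphi_jh_j=\operatorname{Re}(a_1z_1^2+a_2z_2^2)+2\varphi_5\operatorname{Im}(z_1z_2).$$

The ellipsoid (3) double covers $SO(3)$, so there is a real Lagrange multiplier $\Lambda$ for the constraint (3). Applying $\partial/\partial z_1$ and $\partial/\partial z_2$ gives

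$$a_1z_1=\Lambda\bar z_1+\mu z_2,\qquad a_2z_2=\Lambda\bar z_2+\mu z_1,\qquad \mu=\tfrac12\Lambda+i\varphi_5. \tag{10}$$

Let $P=z_1z_2$. By (10),

$$Pa_1\zeta_1=|z_2|^2(a_1z_1)(\bar z_2+2z_1)=|z_2|^2\big[\Lambda(\bar P+2|z_1|^2)+\mu(|z_2|^2+2P)\big].$$

The same identity holds with the indices exchanged. Multiplying (9) by $P$, and using $|z_1|^4+|z_2|^4=\varrho^2-2|P|^2$, we find

$$\begin{aligned}0&=\Lambda(\varrho\bar P+4|P|^2)+\mu\big(|z_1|^4+|z_2|^4+2\varrho P\big)-2i\varphi_5\varrho P\\&=\Lambda\Big(\tfrac12|\varrho+2P|^2+|P|^2\Big)+i\varphi_5\big(|z_1|^4+|z_2|^4\big).\end{aligned}$$

Both brackets in the last line are real and positive, because $\varrho>0$. Hence $\Lambda=\varphi_5=0$, and (10) gives $a_1z_1=a_2z_2=0$.

If $z_1z_2\neq0$, then $a_1=a_2=0$. If $z_1=0$, then $z_2\ne0$, so $a_2=0$. Equation (9) then reads $a_1\bar z_2^2=0$, so $a_1=0$. The case $z_2=0$ is symmetric. Thus $\varphi=0$ in all cases.

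Row 1 now gives $t=\sum f_j=0$. So $f_1=\dots=f_5=0$ and $f_6=-f_7$. Row 4 gives $f_6=f_7$, and therefore $f=0$. ∎

**Theorem 2.** *Types G and P are singularity-free omnidirectional without internal forces. For Type P, the hover can be chosen as a smooth function on $SE(3)$, with the constant thrusts $W\alpha$.*

*Consequently, among vehicles that satisfy (A1) and (A2) and have positive thrusts, the minimum number of actuators for this property is seven. The minimum is still seven if every actuator must be a unidirectional propeller.*

*Proof.* For either type, take any $p$ and $s$, any yaw rotation $C$, zero velocities and $u=u^*$. By (2) and $A(s)u^*=(W,0)$, this is a hover with positive thrusts and $\iota=0$.

We claim that it is regular wherever $s\mapsto S$ is a local diffeomorphism. Since $A(s)u^*$ is constant, $(\delta T,\delta\tau)=A(s)\delta u$ at the hover. Since $A(s)$ is invertible, $\delta T$ and $\delta\tau$ can be chosen freely. Any variation of $(F,\pi)$ is then produced by choosing, in order:

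1. the velocity variations, to match the kinematic rows of $F$;
2. $\delta T$ and the tilt of $C$, to match $\delta\ddot p$, which is possible because $T=W\neq0$;
3. $\delta p$ and $\delta s$, to match the pose variation;
4. $\delta\tau$, to match $\delta\dot\nu$.

This proves (7).

For Type P, the choice $C=I$, $S=R$ gives a regular hover depending smoothly on $(p,R)$.

For Type G we have $S_{13}=\sin\theta_2$, and $\theta\mapsto S$ is a diffeomorphism from $\{\cos\theta_2>0\}$ onto $\{|S_{13}|<1\}$. Given $R(t)$, it therefore suffices to find a continuous yaw rotation $C(t)$ with

$$|S_{13}|=|Ce_1\cdot Re_3|\le\tfrac12 .$$

On the closed set of times where $|e_3\times Re_3|\ge\frac12$, let $Ce_1$ be the unit vector along $e_3\times Re_3$. On each complementary interval the inequality holds for any heading. There we interpolate along a shortest arc, or keep the heading constant if fewer than two end values are prescribed. The resulting $C(t)$ is continuous.

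The lower bound is Theorem 1(a). ∎

The ball joint of Type P matters for the smooth hover map. Suppose a vertical propeller is connected to the main body by a chain of revolute joints. Then $R$ is a function of the heading of that propeller's link and of the joint angles. A continuous hover map would factor the identity of $SO(3)$ through a torus, and so embed $\mathbb Z_2$ in some $\mathbb Z^k$. This is Gottlieb's obstruction [12], and it applies to Type G.

## IV. Controller Design

We now consider Type P. For $Ce_3\ne-e_3$, write $C=QR_z(\psi)$, where $Q$ is the shortest rotation taking $e_3$ to $Ce_3$. The angle $\psi$ is the heading of the carrier. Let $\dot R=R\hat\omega$.

Add $T$ and $\dot T$ to the state, use $(\ddot T,\tau)$ as input, and apply the thrusts

$$f=A(S)^{-1}\binom{T}{\tau}. \tag{11}$$

For a smooth reference $(p_d,R_d)$ with $\dot R_d=R_d\hat\omega_d$, define

$$e_p=p-p_d,\qquad \hat e_R=\log(R_d^TR),\qquad \mathbf e=(e_p,\dot e_p,\ddot e_p,e_p^{(3)},e_R,\dot e_R,\psi,\dot\psi).$$

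Here $|e_R|<\pi$ and $|\psi|<\pi$. Collect the reference derivatives in $\mathbf d=(\ddot p_d,p_d^{(3)},p_d^{(4)},\omega_d,\dot\omega_d)$.

**Theorem 3.** *(i) Disregard for now the signs of the individual thrusts. On the set $\{T>0,\ Ce_3\neq-e_3\}$, which does not restrict $R$, a smooth invertible feedback and a change of coordinates turn the extended Type P system into*

$$p^{(4)}=v_p,\qquad\ddot\psi=v_\psi,\qquad\dot R=R\hat\omega,\quad\dot\omega=v_R. \tag{12}$$

*The output $(p,R,\psi)$ has no zero dynamics.*

*(ii) There is one feedback law with the following property. For every $\eta\in(0,W/8)$ there is $\delta>0$ such that, if $|\mathbf e(0)|\le\delta$ and $\sup_t|\mathbf d(t)|\le\delta$, then $\mathbf e$ converges to zero exponentially and $|f_j(t)-W\alpha_j|\le\eta$ for all $j$ and $t\ge0$. In particular, the thrusts stay positive. The constant $\delta$ and the convergence rate do not depend on the poses visited.*

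*Proof.* (i) By Proposition 1, (11) is smooth for every $S$. Since $M$ is invertible, we may use $\dot\nu=(\dot\Omega,\dot w)$ as input in place of $\tau$.

Multiplying $C$ on the right by $R_z(t)$ adds $t$ to $\psi$. Hence $\dot\psi=\Omega_3+\beta_1(C)\Omega_1+\beta_2(C)\Omega_2$ for smooth functions $\beta_1,\beta_2$. Also, $\omega=S^T\Omega+w$. Up to terms that depend only on the extended state,

$$\begin{aligned}m_{tot}\,p^{(4)}&=C\,(T\dot\Omega_2,\,-T\dot\Omega_1,\,\ddot T)^T+\cdots,\\ \ddot\psi&=\dot\Omega_3+\beta_1\dot\Omega_1+\beta_2\dot\Omega_2+\cdots,\\ \dot\omega&=\dot w+S^T\dot\Omega+\cdots.\end{aligned}$$

For $T>0$ these equations can be solved successively for $(\ddot T,\dot\Omega_1,\dot\Omega_2)$, then $\dot\Omega_3$, then $\dot w$. This gives (12).

The state of (12) has dimension 20, as does the extended state, and it determines the extended state smoothly:

- $m_{tot}\ddot p+We_3$ gives $T$ and $Ce_3$, and $\psi$ then gives $C$;
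- $p^{(3)}$ gives $\dot T,\Omega_1,\Omega_2$, and $\dot\psi$ then gives $\Omega_3$;
- finally, $S=C^TR$ and $w=\omega-S^T\Omega$.

The change of coordinates is thus a diffeomorphism onto its image, and no internal state remains.

(ii) For $|e_R|<\pi$ we have $\dot e_R=D(e_R)(\omega-R^TR_d\omega_d)$. The matrix $D(e_R)$ is the left-trivialized differential of the logarithm, and it is invertible. Fix $\lambda>0$. We can therefore choose $v_p,v_\psi,v_R$ so that

$$\big(\tfrac{d}{dt}+\lambda\big)^4e_p=0,\qquad\big(\tfrac{d}{dt}+\lambda\big)^2\psi=0,\qquad\big(\tfrac{d}{dt}+\lambda\big)^2e_R=0.$$

While the feedback is defined, $|\mathbf e(t)|\le K\exp(-\lambda t/2)\,|\mathbf e(0)|$, with $K$ depending only on $\lambda$.

The right-hand sides in (2) do not involve $p$ or $\dot p$. Hence $T$, $C$ and $f$ are continuous functions of $(\mathbf e,\mathbf d,R_d)$. At $\mathbf e=0$ and $\mathbf d=0$ they equal $W$, $I$ and $W\alpha$ for every $R_d$, by (6).

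Since $SO(3)$ is compact, there is $\delta_1>0$ such that the feedback is defined and $|f_j-W\alpha_j|\le\eta$ whenever $|\mathbf e|,|\mathbf d|\le\delta_1$. With $\delta=\delta_1/(K+1)$, the solution remains in this region for all time. Positivity follows from $\alpha_j\ge1/8$. ∎

In particular, every smooth pose path on a compact interval can be flown exactly, from rest to rest, after a sufficiently slow reparametrization. The thrusts are parallel and positive throughout, so they do not cancel each other during the motion either.

## V. Robustness Analysis

### A. Robustness against parametric uncertainty

The hovering property of Type P does not require exact balance or an exact transmission.

**Proposition 2.** *Perturb Type P so that the $r_j$ change by $C^2$-small functions of $S$, the $\kappa_j$ change slightly, and the CoM moves to $p+Cc(S)$ with $c$ small in $C^2$. Assume that the units still translate relative to the carrier, with axes $Ce_3$. Then the vehicle has a regular hover with positive thrusts and $\iota=0$ that depends smoothly on the pose in $SE(3)$.*

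*Proof.* At $C=I$ and $S=R$, static balance reads

$$\tilde A(S)f=W\big(1,\ c\times e_3,\ \nabla c_3\big),$$

where $\tilde A$ is the perturbed allocation matrix. By Proposition 1 and compactness, $\tilde A$ is invertible everywhere and the solution $f$ is uniformly close to $W\alpha$. The thrusts are therefore positive. They are also vertical, so $\iota=0$.

For a holonomic mechanical system at rest, (7) is equivalent to surjectivity of the derivative of the static generalized force and the pose with respect to the configuration and the input. This derivative depends continuously on the perturbation in the stated norms, and it is independent of $p$. It is surjective for the nominal vehicle at every $R\in SO(3)$. By compactness, it stays surjective under small perturbations. ∎

### B. Discussion

The proof of Theorem 1 explains the role of the seventh input. With six inputs a regular hover is locally determined by the pose, so yawing the main body must yaw every link with it. A link that stays level would then define a nonvanishing tangent field on the sphere. The seventh input lets the carrier choose its heading separately. The planar setting of [1] has no yaw, so this obstruction does not arise there.

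Theorem 1 also restricts overactuated vehicles. Combine any vehicle with a smooth allocator, static or dynamic, that takes six commands and preserves (A1). The result is a six-input system of the form (1). If its thrusts are positive, it cannot be singularity-free omnidirectional without internal forces. The controller of Sec. IV breaks the symmetry by regulating $\psi$ to a direction fixed in the world.

The lower bound concerns regular equilibria along arbitrary paths. It does not exclude the stabilization of individual poses with six inputs, as pursued in [2]. Nor does it cover nonsmooth mechanisms, links that keep spinning, or hovers that fail (7) because of a neutral internal mode.

Type P is an existence result within an ideal rigid-body model. Its transmission is elaborate, and we have not modeled joint limits, collisions, dry friction, rotor gyroscopic effects or wake interference. Type G attains the same count with conventional components.

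## VI. Conclusion

For smooth yaw-invariant MAVs with positive thrusts, seven is the minimum number of actuators that can follow every pose path through regular hovers without internal forces. With six inputs, no choice of passive joints, springs or servomotors achieves this. With seven, unidirectional propellers and ideal passive joints suffice, and they give constant hover thrusts and exact linearization at every attitude of the main body. Finding a compact, collision-free transmission with an everywhere invertible allocation matrix remains open.
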